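# Minimax Rates for Robust Estimation in the Michaelis–Menten Model under Covariate-Blind Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

A proportion $\epsilon$ of outliers can give the minimum density power divergence estimator of the Michaelis constant a first-order bias of order $\epsilon$. We determine how much of this bias can be removed when the outliers come from an unknown mechanism that may depend on the response but not on the substrate concentration. This class includes replacement, additive and multiplicative gross errors. We assume normal errors, a compact parameter set, a non-degenerate fixed design, and $\epsilon$ bounded away from one. The minimax error for the Michaelis constant is then of order $n^{-1/2}+\epsilon k_n^{-3/2}$, where $k_n$ is an explicit effective number of concentrations. For the maximum velocity it is of order $n^{-1/2}+\epsilon k_n^{-1}$, provided $\epsilon$ stays below a constant smaller than $1/2$. In particular, at any fixed $\epsilon\in(0,1)$, the best rate for the Michaelis constant over all designs is $(\log\log n/\log n)^{3/2}$, and equally spaced concentrations attain it.

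## 1 Introduction

The velocities of an enzyme-catalyzed reaction at fixed substrate concentrations $x_1,\dots,x_n>0$ are commonly described by the Michaelis–Menten (MM) model

$$y_i^*=\frac{Vx_i}{K+x_i}+\sigma z_i,\qquad i=1,\dots,n. \tag{1}$$

Here $V$ is the maximum velocity, $K$ is the Michaelis constant, and the $z_i$ are independent standard normal errors. Least squares fits of this model are sensitive to outliers. Jana and Ghosh [10] therefore developed the minimum density power divergence estimator (MDPDE) of Basu et al. [1] for non-linear regression. They established its asymptotic normality and the boundedness of its influence function.

A bounded influence function keeps the first-order bias proportional to the contamination level $\epsilon$. If the outlier distribution may be chosen separately at each concentration, no estimator can do better, by the two-point argument of Chen, Gao and Ren [3]. Two of the main illustrations in [10], however, have more structure. Their Figure 1 contaminates all observations at one common point, and their simulations with response outliers multiply some responses by a constant. In both cases the recorded value is produced from the true response without reference to the concentration. We call such contamination *covariate-blind*. It describes errors of reading, transcription or units, and it also contains Huber's additive gross errors [9].

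Some restricted contamination models are known to allow errors smaller than $\epsilon$. In linear regression with additive outliers independent of the data, slopes can be estimated at the parametric rate for suitable designs [7]. Diakonikolas et al. [5] allow covariate-dependent response outliers in linear regression with Gaussian covariates. They obtain the sharp contamination term $\epsilon/\sqrt{\log(e+n\epsilon^2/p)}$ in dimension $p$. Their gain comes from the unbounded tails of the regression function, whereas the MM curve is bounded. Methods for an unknown link, such as that of Li and Duan [12], recover the direction of a linear index, which says nothing about $K$ when the covariate is scalar. We know of no earlier minimax rate for the full covariate-blind class.

In this paper we find the minimax rates for $K$ and $V$ under this class, for every non-degenerate fixed design and a compact parameter set. The order-$\epsilon$ error can be reduced by a factor of order $k_n^{3/2}$ for $K$ and of order $k_n$ for $V$, and by no more. The result for $K$ holds up to any fixed contamination level below $1$, and the result for $V$ up to any fixed level below $1/2$.

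Several of our tools have precedents. Cai and Jin [2] and Kotekal and Gao [11] use high frequencies of the characteristic function to separate a normal null distribution from mean-shifted outliers. For stable extrapolation of analytic functions see [4], and for complex-analytic bounds in minimax theory see [13]. An effective number $\log n/\log\log n$ of usable moments is familiar from normal mixtures [15]. Our estimator is a minimum distance estimator in the sense of Donoho and Liu [6]. The features special to our problem are that the unknown is a Markov kernel, and that any two MM curves are Möbius transforms of each other.

Section 2 states the lower bound and the matching upper bound. Section 3 applies them to particular designs and to the MDPDE, and Section 4 concludes. All proofs are in the Appendix.

## 2 Robust parameter estimation under covariate-blind contamination

### 2.1 The contamination model

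Let $\mathcal W_\epsilon$ be the set of Markov kernels on $\mathbb R$ of the form

$$W=(1-\epsilon)I+\epsilon T,$$

where $I$ is the identity kernel and $T$ is an arbitrary Markov kernel. We observe independent variables

$$y_i\sim W(\cdot\mid y_i^*),\qquad i=1,\dots,n, \tag{2}$$

where $\theta=(V,K,\sigma)$ and $W\in\mathcal W_\epsilon$ are unknown. Since $T$ may leave its input unchanged, the probability of corruption can be any measurable function of $y_i^*$ bounded by $\epsilon$. The classes $\mathcal W_\epsilon$ increase with $\epsilon$.

Put $t_i=x_i/(1+x_i)\in(0,1)$. Write $\langle f,g\rangle_n=n^{-1}\sum_i f(t_i)g(t_i)$ and $\|f\|_n^2=n^{-1}\sum_i|f(t_i)|^2$. We use the following conditions.

**(C1)** The parameter set $\Theta$ is a product of three compact intervals of positive length in $(0,\infty)$, and $0\le\epsilon\le\bar\epsilon$ for a fixed $\bar\epsilon<1$.

**(C2)** There is $c_0>0$ such that $\|at+bt^2\|_n^2\ge c_0(a^2+b^2)$ for all real $a,b$.

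Under (C1), Condition (C2) is equivalent to the minimum eigenvalue condition in (R2) of [10] for the MM model.

### 2.2 A lower bound for all estimators

For $k\ge0$, define

$$\kappa_k=\min\{\|P\|_n:\ P\text{ is a real monic polynomial of degree }k\}.$$

This sequence is non-increasing, with $\kappa_0=1$. If the design has $L$ distinct concentrations, then $\kappa_k>0$ exactly when $k<L$. The *effective number of concentrations* is

$$k_n=k_n(\epsilon)=\min\{k\ge1:\ \sqrt n\,\epsilon\,\kappa_k\le k^k\}. \tag{3}$$

It is non-decreasing in $\epsilon$ and is at most $L$. Set

$$r_K=n^{-1/2}+\epsilon k_n^{-3/2},\qquad r_V=n^{-1/2}+\epsilon k_n^{-1}.$$

**Theorem 2.1.** *Assume (1), (2) and (C1). There is $c>0$, depending only on $\Theta$, such that for every $n$, every design and all estimators $\widehat K,\widehat V$,*

$$\sup_{\theta\in\Theta,\,W\in\mathcal W_\epsilon}P_{\theta,W}\big(|\widehat K-K|\ge c\,r_K\big)\ge\frac13,\qquad \sup_{\theta\in\Theta,\,W\in\mathcal W_\epsilon}P_{\theta,W}\big(|\widehat V-V|\ge c\,r_V\big)\ge\frac13.$$

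*This remains true when $\epsilon$ and $\sigma$ are known.*

### 2.3 An estimator attaining the bound

Let $\pi_0,\dots,\pi_{L-1}$ be the orthonormal polynomials for $\langle\cdot,\cdot\rangle_n$, and let $\varphi$ be the standard normal density. Define

$$\widehat m_j(\xi)=\frac1n\sum_{i=1}^n\pi_j(t_i)e^{\mathrm i\xi y_i},\qquad m(\theta,W)=\mathbb E_{\theta,W}\widehat m,\qquad \|m\|^2=\sum_{j<L}2^{-j}\int|m_j(\xi)|^2\varphi(\xi)\,d\xi.$$

Fix $p\in(0,1)$. The triples $(\theta',\epsilon',m(\theta',W'))$ with $\theta'\in\Theta$, $\epsilon'\le\bar\epsilon$ and $W'\in\mathcal W_{\epsilon'}$ form a separable metric space. Fix a dense sequence in it, and call a member *admissible* if

$$\|\widehat m-m(\theta',W')\|^2<\frac{2}{np}.$$

Take the first admissible member whose $\epsilon'$ is within $n^{-1/2}$ of the infimum of $\epsilon'$ over all admissible members. Let $\widehat\theta$ be its first component. If no member is admissible, let $\widehat\theta$ be a fixed point of $\Theta$. This estimator does not use the value of $\epsilon$.

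**Theorem 2.2.** *Assume (1), (2), (C1) and (C2). There is $C$, depending only on $\Theta,\bar\epsilon,c_0,p$, such that the following hold for all $n$, $\theta\in\Theta$ and $W\in\mathcal W_\epsilon$.*

*(i) $P_{\theta,W}\big(|\widehat K-K|>C\,r_K\big)\le p$.*

*(ii) If $\bar\epsilon<1/2$, then also $P_{\theta,W}\big(|\widehat V-V|>C\,r_V\big)\le p$.*

**Remark 2.1.** The exponents have a simple explanation. The law of the recorded response is an entire function of the standardized mean $u$. Knowing it at $k$ points determines it, approximately, on a complex disc of radius about $\sqrt k$. At $u=a+\mathrm ib$ the normal density is a wave packet with position $a$ and frequency $b$. A change of order $\delta$ in $V$ shifts its phase by about $\delta ab$. A change of order $\delta$ in $K$ bends the mean scale and adds a phase of about $\delta b^3$. Contamination can hide a phase shift of order $\epsilon$. This gives $\delta k\asymp\epsilon$ for $V$ and $\delta k^{3/2}\asymp\epsilon$ for $K$.

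## 3 Applications to enzyme kinetic experiments

### 3.1 On the choice of concentrations

Let $N_n=\log(16+n\epsilon^2)/\log\log(16+n\epsilon^2)$.

**Proposition 3.1.** *Assume (1), (2) and (C1).*

*(i) Fix $\epsilon>0$ and a sequence of designs satisfying (C2) with a common $c_0$. Then $K$ can be estimated consistently, uniformly over $\Theta\times\mathcal W_\epsilon$, if and only if $n\kappa_k^2\to\infty$ for every fixed $k$.*

*(ii) Let $\epsilon>0$, and let a design satisfying (C2) have $L$ distinct concentrations. Consider all $(\theta,W),(\theta',W')\in\Theta\times\mathcal W_\epsilon$ that give the data the same distribution. The supremum of $|K-K'|$ over them is of order $\epsilon L^{-3/2}$, with constants depending only on $\Theta,\bar\epsilon,c_0$.*

*(iii) Every design has $k_n\le\min(L,CN_n)$, with $C$ an absolute constant. If the concentrations $jx_{\max}/L$, $j=1,\dots,L$, are equally replicated, with $L\ge2$ and $x_{\max}$ fixed, then (C2) holds and $k_n\asymp\min(L,N_n)$.*

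Replicating a fixed set of concentrations therefore never removes the bias. At a fixed $\epsilon\in(0,1)$, no design permits a rate for $K$ faster than $(\log\log n/\log n)^{3/2}$. This rate is attained with about $\log n/\log\log n$ equally spaced concentrations, or with any larger number.

### 3.2 Heavy contamination

The Michaelis constant can be recovered even when most responses are corrupted. The maximum velocity cannot, so the restriction in Theorem 2.2(ii) is needed.

**Proposition 3.2.** *Assume (1), (2) and (C1), with $\epsilon\ge1/2$. There are two elements of $\Theta\times\mathcal W_\epsilon$ with different values of $V$ that give the data the same distribution under every design.*

### 3.3 Comparison with the MDPDE

Let $IF_K(y_0)$ be the influence function of the MDPDE of $K$ when all observations are contaminated at the same point $y_0$, as in Figure 1 of [10]. This contamination is covariate-blind.

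**Proposition 3.3.** *Fix the tuning parameter $\alpha>0$ and assume (C1) and (C2). Then $\sup_{y_0}|IF_K(y_0)|\ge c$, where $c>0$ depends only on $\Theta,c_0,\alpha$.*

The worst-case first-order bias of the MDPDE thus stays of order $\epsilon$, however many concentrations are used.

## 4 Concluding remarks

Under (C1) and (C2), the minimax error for the Michaelis constant under covariate-blind contamination is of order $n^{-1/2}+\epsilon k_n^{-3/2}$. Adding concentrations reduces the effect of outliers in a way that replication does not. The gain is limited to a power of $\log n/\log\log n$.

Our constants depend on $\Theta$, and hence on the signal-to-noise ratio. The estimator of Section 2.3 serves to show that the lower bound is sharp, and we make no claim about its computation or its small-sample performance. The proofs use the normality of the uncontaminated errors. Contamination of the concentrations themselves, which is also simulated in [10], lies outside model (2).

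## Appendix: Proofs

Constants $c,C$ may change from line to line. Let $M\ge1$ be an upper bound for $V/\sigma$ on $\Theta$. For $u\in\mathbb C$ put $\varphi_u(s)=\varphi(s-u)$, so that $\|\varphi_u\|_1=e^{(\operatorname{Im}u)^2/2}$. As a function of $t$, the standardized mean is

$$u(t)=\frac V\sigma\,\frac{t}{d(t)},\qquad d(t)=K(1-t)+t.$$

It is a bi-Lipschitz map of $[0,1]$ onto $[0,V/\sigma]$, uniformly over $\Theta$.

### A.1 Proof of Theorem 2.1

We first prove two lemmas. In both, $R=\sqrt k\ge2M$, and $u_1,\dots,u_k$ are distinct points of $[0,M]$.

**Lemma A.1.** *Let $E$ be a Hilbert-space-valued function, holomorphic near $\{|u|\le R\}$, and let $\|E\|_R$ be its supremum norm on that disc. There is a measurable function $h$ on $\mathbb R$, with values in the real span of $E(u_1),\dots,E(u_k)$, such that*

$$\sup_s\|h(s)\|\le e^{21k}\|E\|_R,\qquad \int h(s)\varphi_{u_j}(s)\,ds=E(u_j)\quad(1\le j\le k).$$

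*Proof.* Let $P$ be the polynomial of degree less than $k$ interpolating $E$ at the nodes. By Cauchy's formula, a divided difference of order $j$ has norm at most $2(2/R)^j\|E\|_R$. Newton's formula then gives

$$\|P(u)\|\le2k(1+2|u|/R)^k\|E\|_R\le2ke^{2R|u|}\|E\|_R.$$

Let $\widetilde P(s)=\mathbb E P(s+\mathrm iZ)$, with $Z$ standard normal. It takes values in the stated real span. By the mean value property, $\int\widetilde P\varphi_u=P(u)$. Moreover,

$$\|\widetilde P(s)\|\le4ke^{2k+2R|s|}\|E\|_R.$$

Put $h_0=\widetilde P\,1_{[-8R,8R]}$ and $E_1(u)=\int_{|s|>8R}\widetilde P\varphi_u$. Then $\sup\|h_0\|\le4ke^{18k}\|E\|_R$, and $E(u_j)=\int h_0\varphi_{u_j}+E_1(u_j)$.

For $|u|\le R$ we have $|\varphi_u(s)|\le\varphi(s)e^{R|s|+k/2}$. Since $\int_{|s|>8R}e^{3R|s|}\varphi(s)\,ds\le e^{-8k}$,

$$\|E_1\|_R\le4ke^{-11k/2}\|E\|_R\le\tfrac12\|E\|_R.$$

Repeat the construction with $E_1$ in place of $E$, and so on, and sum the resulting functions. The sum is bounded by $8ke^{18k}\|E\|_R\le e^{21k}\|E\|_R$. ∎

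For $\ell\in\{1,2\}$, let $\gamma_\tau$ be the flow of the equation $\dot u=-u^\ell$. Thus $\gamma_\tau(u)=e^{-\tau}u$ for $\ell=1$, and $\gamma_\tau(u)=u/(1+\tau u)$ for $\ell=2$.

**Lemma A.2.** *There are $c,C,k_0$, depending only on $M$, with the following property. Let $k\ge k_0$, $0<\epsilon<1$ and $0<\delta\le c\,\epsilon k^{-(\ell+1)/2}$. Then there are $W,W'\in\mathcal W_\epsilon$ such that*

$$\chi^2\big(W\varphi_u\,\big\|\,W'\varphi_{\gamma_\delta(u)}\big)\le C\epsilon^2\Big(\frac4k\Big)^k\prod_{j=1}^k(u-u_j)^2\qquad(0\le u\le M).$$

*Proof.* A signed kernel $S$ acts on measures by $S\nu=\int S(\cdot\mid s)\,\nu(ds)$. Its norm $\|S\|$ is the supremum over $s$ of the total variation norm of $S(\cdot\mid s)$, so that Markov kernels have norm one. We also use the Hilbert norm

$$\|f\|_*^2=\int|f(y)|^2e^{3y^2/4}\,dy,$$

which satisfies $\|f\|_1\le C\|f\|_*$.

*Step 1: a bounded approximate generator.* Put $\Lambda=100R$. Let $X$ be multiplication by $y1_{\{|y|\le\Lambda\}}$. Fix a real Schwartz function $\zeta$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Let $D$ be convolution with $\Lambda^2\zeta'(\Lambda\,\cdot)$. Both operators have norm at most $C\Lambda$, as kernels and on $L^2$. Hence

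$$G=D(X+D)^\ell$$

has norm at most $Ck^{(\ell+1)/2}$ in both senses. Choose $c$ so that $\delta\|G\|\le\epsilon/4$ in both senses and $\delta R\le1/2$. Then $\|e^{\delta G}-I\|\le\epsilon/2$.

For $|u|\le2R$, both $\varphi_u$ and its Fourier transform are bounded at the point $y$ by $e^{-y^2/2+2R|y|+2R^2}$. By Plancherel's theorem,

$$\|(X-y)\varphi_u\|_2+\|(D-\partial_y)\varphi_u\|_2\le Ce^{-\Lambda^2/5}.$$

Since $(y+\partial_y)\varphi_u=u\varphi_u$, it follows that

$$\|G\varphi_u-u^\ell\partial_y\varphi_u\|_2\le Ce^{-\Lambda^2/6}.$$

For $|u|\le R$ and $0\le\tau\le\delta$, we have $|\gamma_\tau(u)|\le2R$ and $\frac{d}{d\tau}\varphi_{\gamma_\tau(u)}=\gamma_\tau(u)^\ell\,\partial_y\varphi_{\gamma_\tau(u)}$. Integrating the $\tau$-derivative of $e^{(\delta-\tau)G}\varphi_{\gamma_\tau(u)}$ gives

$$\|e^{\delta G}\varphi_u-\varphi_{\gamma_\delta(u)}\|_2\le C\delta e^{-\Lambda^2/6}\qquad(|u|\le R). \tag{4}$$

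*Step 2: truncation.* Let $J=[-\Lambda/2,\Lambda/2]$ and $\Pi\nu=\nu|_J-\nu(J)\varphi$. This kernel has norm at most $2$, its outputs have total mass zero, and $\|\Pi f\|_*\le Ce^{3\Lambda^2/32}\|f\|_2$. Define

$$S_0=\Pi(e^{\delta G}-I),\qquad g_u=\varphi_{\gamma_\delta(u)}-\varphi_u,\qquad E(u)=g_u-S_0\varphi_u.$$

Then $\|S_0\|\le\epsilon$, and $g_u$ and $E(u)$ have integral zero.

For $|u|\le R$ and $y\notin J$, integration along the flow gives $|g_u(y)|\le C\delta e^{-7y^2/16}$. Consequently

$$\|g_u-\Pi g_u\|_*\le C\|g_u1_{J^c}\|_*\le C\delta e^{-\Lambda^2/64}.$$

Together with (4), this yields $\|E(u)\|_*\le C\delta e^{-100k}$ for $|u|\le R$.

*Step 3: exact matching at the nodes.* The function $E$ is holomorphic for the norm $\|\cdot\|_*$. Take $h$ from Lemma A.1, let $S_1(\cdot\mid s)$ be the signed measure with density $h(s)$, and put $S=S_0+S_1$. For large $k$ we have $\|S\|\le2\epsilon$, and each $S(\cdot\mid s)$ is real with total mass zero. The residual

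$$\mathcal R(u)=(I+S)\varphi_u-\varphi_{\gamma_\delta(u)}=S_1\varphi_u-E(u)$$

vanishes at all the nodes. On $|u|\le R$ it satisfies $\|\mathcal R(u)\|_*\le C\delta e^{-78k}\le\epsilon$. The maximum principle, applied to $\mathcal R(u)/\prod_j(u-u_j)$, gives

$$\|\mathcal R(u)\|_*\le\epsilon(2/R)^k\prod_j|u-u_j|\qquad(0\le u\le M). \tag{5}$$

*Step 4: positivity.* The positive and negative parts of $S(\cdot\mid s)$ have equal mass, at most $\epsilon$. Adding the same point mass at $s$ to both, we can write $S=\epsilon(T_+-T_-)$ with Markov kernels $T_\pm$. Define

$$W'=(1-\epsilon)\sum_{j\ge0}\epsilon^jT_-^j,\qquad W=W'(I+S).$$

Then $W'$ is a Markov kernel and $W'=(1-\epsilon)I+\epsilon W'T_-$. It follows that $W=(1-\epsilon)I+\epsilon W'T_+$. So both kernels belong to $\mathcal W_\epsilon$.

Finally, $W\varphi_u-W'\varphi_{\gamma_\delta(u)}=W'\mathcal R(u)$. By the conditional Jensen inequality, the required divergence is at most

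$$\int\frac{\mathcal R(u)^2}{\varphi_{\gamma_\delta(u)}}\le C\|\mathcal R(u)\|_*^2.$$

Now use (5). ∎

**Proof of the theorem.** Let $\theta$ be the centre of $\Theta$. It suffices to construct pairs of data distributions at total variation distance at most $1/3$ whose parameters are suitably separated. Any estimator then errs by at least half the separation, with probability at least $1/3$, under one of the two.

For the term $n^{-1/2}$, take $W=W'=I$ and change $K$ or $V$ by $c/\sqrt n$. The Kullback–Leibler divergence is at most $Cc^2$, and Pinsker's inequality applies.

For the other term, let $\epsilon>0$ and $k=\max(4k_n,k_1)$, where $k_1$ is a large constant. There are distinct $t_1^*,\dots,t_k^*\in[0,1]$ with $\|\prod_j(t-t_j^*)\|_n=\kappa_k$. If $k<L$, take the zeros of $\pi_k$. Otherwise take any $k$ points that include all the design points.

Apply Lemma A.2 with $u_j=u(t_j^*)$ and $\delta=c\,\epsilon k^{-(\ell+1)/2}$, and rescale the kernels by $\sigma$. The function $\gamma_\delta(u(t))$ is the standardized mean for the parameter

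$$\theta'=(e^{-\delta}V,\,K,\,\sigma)\quad(\ell=1),\qquad \theta'=\Big(\frac{V}{1+\delta V/\sigma},\,\frac{K}{1+\delta V/\sigma},\,\sigma\Big)\quad(\ell=2).$$

For small $c$, both lie in $\Theta$. They differ from $\theta$ by order $\epsilon k_n^{-1}$ in $V$ and by order $\epsilon k_n^{-3/2}$ in $K$, respectively.

By (3), $n\epsilon^2\kappa_k^2\le k_n^{2k_n}\le k^{k/2}$. Since $u(t)$ is Lipschitz, the sum of the $n$ chi-square divergences is at most

$$C^kk^{-k}\,n\epsilon^2\kappa_k^2\le C^kk^{-k/2}\le\tfrac14$$

when $k_1$ is large. The product distributions therefore have total variation distance at most $\frac12(e^{1/4}-1)^{1/2}<\frac13$. ∎

### A.2 Proof of Theorem 2.2

Throughout this subsection, $(\theta,W)$ and $(\theta',W')$ belong to $\Theta\times\mathcal W_\epsilon$, and

$$\mathsf d=\|m(\theta,W)-m(\theta',W')\|.$$

**Lemma A.3.** *Under (C1) and (C2), $|\theta-\theta'|\le C(\epsilon+\mathsf d)$.*

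*Proof.* Let $\mu,\mu'$ be the two mean functions. For $j=0,1,2$ put

$$f_j(\xi)=\big\langle t^j,\ e^{\mathrm i\xi\mu-\sigma^2\xi^2/2}-e^{\mathrm i\xi\mu'-\sigma'^2\xi^2/2}\big\rangle_n.$$

Contamination changes a characteristic function by at most $2\epsilon$. Expanding $t^j$ in the orthonormal polynomials gives $\|f_j\|_{L^2[-1,1]}\le C(\epsilon+\mathsf d)$. Also $\|f_j\|_{C^3[-1,1]}\le C|\theta-\theta'|$.

The difference $\mu-\mu'$ equals

$$P(t)=t\{(V-V')t+(VK'-V'K)(1-t)\}$$

divided by a function bounded above and below by positive constants. The coefficient norm of $P$ is comparable to $|V-V'|+|K-K'|$. From $\langle P,\mu-\mu'\rangle_n\ge c\|P\|_n^2$ and (C2) we get

$$|V-V'|+|K-K'|\le C\big(|f_1'(0)|+|f_2'(0)|\big).$$

Since $-f_0''(0)=\sigma^2-\sigma'^2+\langle1,\mu^2-\mu'^2\rangle_n$, it follows that $|\theta-\theta'|\le C\max_j\|f_j\|_{C^2[-1,1]}$.

On $[-1,1]$, the interpolation inequality $\|f\|_{C^2}\le a\|f\|_{C^3}+C_a\|f\|_{L^2}$ holds for every $a>0$. Taking $a$ small completes the proof. ∎

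**Lemma A.4.** *Let $k\ge1$ and $\kappa_k>0$. Let $F$ be real and continuous on $[0,V/\sigma]$, and put $\eta^2=\sum_{j\le k}\langle\pi_j,F\circ u\rangle_n^2$. There is a real polynomial $Q$ such that $F-Q$ has at least $k+1$ distinct zeros in $[0,V/\sigma]$, and*

$$|Q(z)|\le C^k(1+|z|)^k\,\eta/\kappa_k\qquad(z\in\mathbb C).$$

*Proof.* Let $Q$ be the weighted least squares fit of degree at most $k$ to $F$ at the points $u(t_i)$, with weights $d(t_i)^k$.

Suppose that $F-Q$ has at most $k$ zeros. Some polynomial $P$ of degree at most $k$ then makes $P(F-Q)$ positive except at those zeros. There are at least $k+1$ distinct design points, so this contradicts the normal equations.

The function $Q^\sharp(t)=d(t)^kQ(u(t))$ is a polynomial in $t$ of degree at most $k$. The normal equations give

$$\langle Q^\sharp,Q\circ u\rangle_n=\langle Q^\sharp,F\circ u\rangle_n\le\|Q^\sharp\|_n\,\eta.$$

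Hence $\|Q\circ u\|_n\le C^k\eta$.

Write $Q(z)=a\prod_{l\le j}(z-z_l)$, where $j\le k$. Let $u(t_l^*)$ be the point of $[0,V/\sigma]$ nearest to $z_l$. For $t\in[0,1]$ we have $|u(t)-z_l|\ge|u(t)-u(t_l^*)|$. If $|z_l|\ge2M$, we also have $|u(t)-z_l|\ge|z_l|/2$. In all cases, therefore,

$$|u(t)-z_l|\ge c(1+|z_l|)\,|t-t_l^*|.$$

Thus $\|Q\circ u\|_n\ge c^k\kappa_k|a|\prod_l(1+|z_l|)$. On the other hand, $|Q(z)|\le(1+|z|)^k|a|\prod_l(1+|z_l|)$. The bound follows. ∎

**Lemma A.5.** *Assume (C1), (C2) and $\mathsf d\le B/\sqrt n$. Then $|K-K'|\le Cr_K$. If $\bar\epsilon<1/2$, then also $|V-V'|\le Cr_V$. Here $C$ depends only on $\Theta,\bar\epsilon,c_0,B$.*

*Proof.* Put $k=k_n-1$. If $k$ is bounded by a constant, Lemma A.3 gives the result. So we may assume that $k$ is as large as needed. By (3),

$$\mathsf d\le B\epsilon\kappa_kk^{-k},$$

and hence $|\theta-\theta'|\le C\epsilon$ by Lemma A.3.

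The standardized mean under $\theta'$ is $\gamma(u(t))$, where

$$\gamma(u)=\frac{\lambda u}{1+\delta u},\qquad \lambda=\frac{\sigma KV'}{\sigma'K'V},\qquad \delta=\frac\sigma V\Big(\frac K{K'}-1\Big).$$

Interchanging the two parameter values inverts $\lambda$, so we may assume that $\lambda\le1$. Put $\rho=\sigma'/\sigma$. For real $b$ define

$$\psi_b(s)=\int e^{-\mathrm iby/\sigma}\,W(dy\mid\sigma s),\qquad \widetilde\psi_b(s)=\int e^{-\mathrm iby/\sigma}\,W'(dy\mid\sigma's),$$

$$F_b(u)=\int\psi_b\varphi_u-\int\widetilde\psi_b\varphi_{\gamma(u)}.$$

This function is holomorphic where $1+\delta u\ne0$. At $u(t_i)$ it is the difference of the two characteristic functions of $y_i$ at the frequency $-b/\sigma$. Therefore $\eta_b^2=\sum_{j\le k}|\langle\pi_j,F_b\circ u\rangle_n|^2$ satisfies

$$\frac1{\kappa_k}\int_{|b|\le\sqrt k}\eta_b\,db\le\frac{C^k\mathsf d}{\kappa_k}\le\epsilon\,C^kk^{-k}. \tag{6}$$

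We apply Lemma A.4 to the real and imaginary parts of $F_b$ on $[0,V/\sigma]$. These extend holomorphically as $\frac12\{F_b(u)+\overline{F_b(\bar u)}\}$ and $\frac1{2\mathrm i}\{F_b(u)-\overline{F_b(\bar u)}\}$. On domains symmetric about the real axis, they obey the same uniform bounds as $F_b$.

We need two further facts. First, separating the uncontaminated parts gives

$$\Big|F_b(u)-(1-\epsilon)\big\{e^{-\mathrm ibu-b^2/2}-e^{-\mathrm ib\rho\gamma(u)-\rho^2b^2/2}\big\}\Big|\le\epsilon\big\{e^{(\operatorname{Im}u)^2/2}+e^{(\operatorname{Im}\gamma(u))^2/2}\big\}. \tag{7}$$

Second, let $Z$ be standard normal and $y\sim W(\cdot\mid\sigma Z)$. Then

$$\omega(b):=e^{-b^2/2}\int\psi_b\varphi_{\mathrm ib}=\mathbb Ee^{\mathrm ib(Z-y/\sigma)}.$$

The variable $Z-y/\sigma$ has an atom of mass at least $1-\epsilon$ at zero. Since the Fejér kernel is non-negative,

$$\frac1H\int_{-H}^H\Big(1-\frac{|b|}H\Big)\omega(b)\,db\ge1-\bar\epsilon\qquad\text{for every }H>0. \tag{8}$$

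*Step 1: for any fixed $\delta_0>0$, we have $|\delta|<\delta_0$ once $k$ is large.* Suppose that $|\delta|\ge\delta_0$. Then $|\gamma(\mathrm ib)|\le1/\delta_0$, so

$$|\omega(b)|\le e^{-b^2/2+1/(2\delta_0^2)}+|F_b(\mathrm ib)|.$$

For a large constant $H$, (8) therefore gives

$$\frac1H\int_{-H}^H|F_b(\mathrm ib)|\,db\ge\frac{1-\bar\epsilon}2. \tag{9}$$

In the variable $w=\sigma u/V$ we have $1+\delta u=1+(K/K'-1)w$. Its real part is bounded below by a positive constant on a fixed strip $-c<\operatorname{Re}w<1+c$. Inside this strip fix an open rectangle $\Omega$, symmetric about the real axis, and a compact set $\Omega_0\subset\Omega$. Choose them so that $\Omega_0$ contains $[0,1]$ and all points $\mathrm ib\sigma/V$ with $|b|\le H$ and $\theta\in\Theta$. Then $|F_b|\le C$ on $\Omega$.

Map $\Omega$ conformally onto the unit disc and divide out Blaschke factors. This shows that a holomorphic function $f$ with $k$ zeros in $\Omega_0$ satisfies $\sup_{\Omega_0}|f|\le q^k\sup_\Omega|f|$, for a fixed $q<1$. By Lemma A.4,

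$$|F_b(\mathrm ib)|\le Cq^k+C^k\eta_b/\kappa_k\qquad(|b|\le H).$$

In view of (6), this contradicts (9) for large $k$.

*Step 2: continuation to a large disc.* Let

$$R=c_1\min(\sqrt k,\,1/|\delta|),\qquad \Delta(b)=\sup_{|u|\le2R}|F_b(u)|,$$

where $c_1\le1/32$ is a small constant. By Step 1 we may assume that $R\ge M$.

On $|u|\le16R$ we have $|\delta u|\le1/2$. By (7) and the bound $|\theta-\theta'|\le C\epsilon$, we get $|F_b(u)|\le C\epsilon e^{CR^2}$ there for $|b|\le R$, with $C$ independent of $c_1$.

Subtract the polynomials of Lemma A.4, divide out $k$ zeros, and use the maximum principle. Since $(2R+M)/(16R-M)\le1/5$,

$$\Delta(b)\le C\epsilon\,5^{-k}e^{CR^2}+(C\sqrt k)^k\eta_b/\kappa_k.$$

For small $c_1$ and large $k$, (6) now gives

$$\int_{-R}^R\Delta(b)\,db\le\epsilon e^{-k}. \tag{10}$$

Call $b\in[0,R]$ *good* if $\Delta(b)\le\epsilon e^{-k/2}$. By (10), every subinterval of $[0,R]$ of length greater than $e^{-k/2}$ contains a good point.

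*Step 3: $|\delta|\le Ck^{-3/2}$.* Suppose that $|\delta|R^3>A$, where $A$ is a large constant, and put $H=(A/|\delta|)^{1/3}<R$. By Step 1, $A/H$ is arbitrarily small when $k$ is large. For $|b|\le H$ write

$$\gamma(\mathrm ib)=\mathrm i\lambda b+v,\qquad v=\frac{\lambda\delta b^2}{1+\mathrm i\delta b}.$$

Then $|v|\le A/H$ and $|bv-\lambda\delta b^3|\le A^2/H^2$. We also have

$$\varphi_{\gamma(\mathrm ib)}(s)=\varphi_v(s)\,e^{\mathrm i\lambda b(s-v)+\lambda^2b^2/2},\qquad \|\varphi_v-\varphi\|_1\le C|v|.$$

Put $g(b)=e^{-(1-\lambda^2)b^2/2}\le1$. These relations yield

$$\big|\omega(b)-g(b)\,\mathbb Ee^{\mathrm i(bY-\lambda^2\delta b^3)}\big|\le CA/H+\Delta(b),$$

where $Y=\lambda Z-y'/\sigma$ and $y'\sim W'(\cdot\mid\sigma'Z)$.

We use van der Corput's lemma [14, Chapter VIII, §1.2]. It states that if $\Phi$ is real and smooth with $|\Phi'''|\ge a>0$ on an interval, then

$$\Big|\int e^{\mathrm i\Phi}f\Big|\le Ca^{-1/3}\Big(\sup|f|+\int|f'|\Big)$$

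for smooth $f$ on that interval. Apply it for each value of $Y$, on $[-H,0]$ and on $[0,H]$, with $f(b)=g(b)(1-|b|/H)/H$ and $a=6\lambda^2|\delta|$. From (8) and (10),

$$1-\bar\epsilon\le CA^{-1/3}+CA/H+e^{-k}.$$

This is false if first $A$ and then $k$ are chosen large. Hence $|\delta|R^3\le A$.

The case $R=c_1/|\delta|$ would give $c_1^3\le A\delta^2$, which Step 1 excludes. So $R=c_1\sqrt k$ and $|\delta|\le Ck^{-3/2}$. Since $|K-K'|\asymp|\delta|$, this proves the bound for $K$ when $\epsilon\ge1/2$.

*Step 4: the bound for $K$ when $\epsilon<1/2$.* Let $u=a+\mathrm ib$, with $0\le a\le R$ and $b$ good. Multiplying the expression in (7) by $e^{\mathrm iab-b^2/2}/(1-\epsilon)$ gives

$$|1-e^\Psi|\le\frac\epsilon{1-\epsilon}\Big(1+e^{\{(\operatorname{Im}\gamma(u))^2-b^2\}/2}\Big)+2\epsilon e^{-k/2}, \tag{11}$$

where

$$\Psi=\mathrm iab-\mathrm ib\rho\gamma(u)-\tfrac12(1+\rho^2)b^2.$$

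Take $a=0$. Then $|\operatorname{Im}\gamma(\mathrm ib)|\le b$, so $|\sin\operatorname{Im}\Psi|\le|1-e^\Psi|\le6\epsilon$. Moreover,

$$\operatorname{Im}\Psi=-\frac{\rho\lambda\delta b^3}{1+\delta^2b^2}.$$

By Step 3, there is a constant $c_2\le c_1$ such that $|\operatorname{Im}\Psi|\le1$ for $0\le b\le c_2\sqrt k$. A good $b\in[c_2\sqrt k/2,\,c_2\sqrt k]$ then gives

$$|\delta|\le C\epsilon k^{-3/2}. \tag{12}$$

*Step 5: the bound for $V$ when $\bar\epsilon<1/2$.* Put $H=c_3\sqrt k$, with $c_3\le c_1$ small, and let $a,b\in[0,H]$. By (12), replacing $\gamma(u)$ with $\lambda u$ changes each exponent in (11) by $O(|\delta|H^3)=O(c_3^3\epsilon)$. Since $1/(1-\bar\epsilon)<2$, we obtain, for small $c_3$, large $k$ and every good $b\le H$,

$$\big|1-g(b)\,e^{-(\rho-\lambda)^2b^2/2}\,e^{\mathrm iab(1-\rho\lambda)}\big|\le2\epsilon\,(1+g(b))\qquad(0\le a\le H). \tag{13}$$

For a good $b\in[H/2,H]$, this implies $g(b)\ge(1-2\epsilon)/(1+2\epsilon)$. Hence $1-\lambda\le C\epsilon/k$. With $\nu=|1-\rho\lambda|\le C$, it follows that $|\rho-\lambda|\le C(\nu+1/k)$.

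Suppose that $\nu H^2>2\pi$. Choose a good $b\in[\pi/(H\nu),\,2\pi/(H\nu)]$, and put $a=\pi/(b\nu)\le H$. Then $b|\rho-\lambda|\le C/\sqrt k$, so the left side of (13) is at least $1+g(b)-C/k$. This contradicts $2\bar\epsilon<1$ for large $k$.

Therefore $\nu H^2\le2\pi$. Take $a=H/4$ and a good $b\in[H/2,H]$. Then $ab\nu\le\pi/2$, and (13) gives $\sin(ab\nu)\le4\epsilon$. So $\nu\le C\epsilon/k$. Finally, $V'/V=\rho\lambda K'/K$, and (12) gives $|V-V'|\le C\epsilon/k$. ∎

**Proof of the theorem.** By independence and orthonormality, $\mathbb E\|\widehat m-m(\theta,W)\|^2\le2/n$. With probability at least $1-p$, therefore, $\|\widehat m-m(\theta,W)\|^2<2/(np)$.

On this event, all members of the dense sequence that are close enough to the true triple are admissible. The true and the selected kernels thus both belong to $\mathcal W_{\epsilon_1}$, where $\epsilon_1=\min(\epsilon+n^{-1/2},\bar\epsilon)$. Their distance satisfies $\mathsf d\le2\sqrt{2/(np)}$.

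Apply Lemma A.5 at the level $\epsilon_1$. Since $k_n(\epsilon_1)\ge k_n(\epsilon)\ge1$, the rates at level $\epsilon_1$ are at most twice those at level $\epsilon$. ∎

### A.3 Proof of Proposition 3.1

(i) By Theorems 2.1 and 2.2, uniform consistency is possible exactly when $k_n\to\infty$. Since $\kappa_k$ is non-increasing in $k$, this is equivalent to the stated condition.

(ii) Replicating the whole design changes neither the numbers $\kappa_k$ nor the equality of two data distributions. After enough replications, $k_n=L$. The upper bound follows from Lemma A.5 with $\mathsf d=0$, on letting the number of replications grow. For the lower bound, the nodes in the proof of Theorem 2.1 then include every design point, so the two distributions constructed there coincide.

(iii) The upper bound follows from $\kappa_L=0$ and $\kappa_k\le1$. For the uniform distribution on $\{1/L,\dots,1\}$, the minimal squared norm of a monic polynomial of degree $k<L$ is that of the discrete Chebyshev polynomial [8]. It equals

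$$\prod_{j=1}^k\frac{1-j^2/L^2}{4(4-j^{-2})}\ \ge\ 16^{-k}\frac{k!}{(k+1)^k}\ \ge\ (16e)^{-k}.$$

The map $x\mapsto t$ is bi-Lipschitz on $[0,x_{\max}]$, and the zeros of $\pi_k$ lie in the convex hull of the design. Hence $\kappa_k\ge c^k$ for $k<L$. If $k_n<L$, then $\sqrt n\,\epsilon\le(k_n/c)^{k_n}$, which gives $k_n\ge c'N_n$.

The Gram matrix of $(t,t^2)$ is positive definite for each $L\ge2$, and it has a positive definite limit as $L\to\infty$. This proves (C2). ∎

### A.4 Proof of Proposition 3.2

Choose $a\ne1$ and $\theta$ such that both $\theta=(V,K,\sigma)$ and $\theta'=(aV,K,a\sigma)$ lie in $\Theta$. Under $\theta$, multiply the response by $a$ with probability $1/2$. Under $\theta'$, divide it by $a$ with probability $1/2$. In both cases each observation follows the equal mixture of the two uncontaminated laws. ∎

### A.5 Proof of Proposition 3.3

Let $\nu$ be the empirical distribution of the $t_i$, and let $\nabla\mu$ be the gradient of the mean in $(V,K)$. The influence function formula of [10, Section 2.3] reads

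$$IF_K(y_0)=\int a_\nu(t)\,\psi(y_0-\mu(t))\,\nu(dt),\qquad \psi(z)=(1+\alpha)^{3/2}ze^{-\alpha z^2/(2\sigma^2)},$$

where $a_\nu$ is the $K$-component of $(\int\nabla\mu\nabla\mu^Td\nu)^{-1}\nabla\mu$. This expression makes sense for every probability measure $\nu$ on $[0,1]$ satisfying (C2).

The signed measure $a_\nu\,d\nu$ is non-zero, because $\int a_\nu\,\partial_K\mu\,d\nu=1$. Its image under the injective map $t\mapsto\mu(t)$ is also non-zero. The Fourier transform of $\psi$ vanishes only at the origin, so $IF_K$ is not identically zero.

The pairs $(\nu,\theta)$ satisfying (C1) and (C2) form a compact set when $\nu$ is given the weak topology. On this set, $\sup_{y_0}|IF_K(y_0)|$ is positive and lower semicontinuous. Its minimum is therefore positive. ∎
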